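# Hashing Hyperplane Queries from Sampled Coordinates with Applications to Dimension-Free Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a hyperplane query must be read in order to find a nearby point among $N$ unit vectors in $\mathbb R^d$. The search algorithm may inspect coordinates of the query's normal, or sample them in proportion to their squares. For data-independent hashing with $t\le\sqrt d$ such accesses, we show that the best exponent is $\rho=1-\Theta(1/\log(2d/t^2))$, so a polynomial speed-up needs $\Omega(\sqrt d)$ accesses. A data-dependent index removes the dimension altogether. In time $\tilde O(\sqrt{\min(N,d)})$, it maps the query to a unit vector in $O(\log N)$ dimensions that preserves all $N$ inner products up to any fixed additive error. Any existing search structure can then be applied, which gives query time sub-linear in $N$ and independent of $d$. We also prove that $\Omega(\sqrt N)$ accesses are necessary for every index of fewer than about $d/N^{3/2}$ bits, even with unlimited computation.

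## 1 Introduction

Hashing lets a search algorithm ignore most of the database, but it normally begins by reading the whole query. This is harmless when the dimension $d$ is much smaller than the number of points $N$. For text and other large feature spaces, $d$ can exceed $N$, and then reading the query already takes linear time.

Jain, Vijayanarasimhan and Grauman [1] met this difficulty when they introduced hashing for hyperplane queries. Their EH-Hash works in dimension $d^2$, and their text experiment has $d=61{,}118$ and $N=20{,}000$. They proposed to compute each hash bit from a few importance-sampled entries of the query, with the number of samples independent of $d$. This suggests a question that appears not to have been studied: *can a query known only through a few of its coordinates be answered in sub-linear time?*

Each saving is available separately. Hashing takes time roughly $d+N^\rho$ with $\rho<1$, and estimating every inner product by sampling takes time $O(N\log N)$. Neither is sub-linear when $d\ge N$.

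We show that the two savings cannot be combined by data-independent hashing. Every such scheme needs $\Omega(\sqrt d)$ accesses to keep $\rho$ bounded away from 1, and we determine $1-\rho$ up to a constant factor for smaller budgets.

They can be combined by an index that depends on the data. Our main result computes a Johnson–Lindenstrauss-type embedding of the query in time $\tilde O(\sqrt N)$, whatever the dimension. The embedding is accurate for every database point, although the algorithm looks at very few of them. It applies to near-neighbor and maximum inner product search with additive error as well as to hyperplanes. An unconditional lower bound shows that $\sqrt N$ is optimal for compact indexes.

## 2 Related Work

**Hyperplane hashing.** The hash families of [1] were improved by bilinear hashing [2] and by distance-sensitive hashing [3]. The latter has the best published exponent that we know of. Its query algorithm reads all $d$ coordinates. We obtain the same exponent, up to an arbitrarily small loss, at an additive cost of $\tilde O(\sqrt{\min(N,d)})$.

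**Search without reading the query.** Sampling by squared magnitude is a standard way to estimate inner products [4, 5], and our query model is the sample-and-query access of [5]. Herold et al. [6] and White and Zhang [7] give nearest neighbor structures that inspect few query coordinates. Their guarantees are multiplicative, but their query times are at least linear in $N$. Aamand et al. [8, 9] search a collection of distributions using samples alone. They show that slight savings in both domain size and collection size are possible, and that large ones are impossible for a broad class of structures. Our results depend on having both samples and direct inspection.

**Techniques we build on.** Choosing coordinates by shared random thresholds is coordinated sampling, used for inner products in [10]. Rescaling by the threshold comes from precision sampling [11], and our $u^{-1/2}$ profile parallels the embezzling states of [12]. Sampling a coordinate and then a database point is the wedge sampling of Cohen and Lewis [13]. Our hashing lower bound is a reverse hypercontractive inequality, a type of inequality studied in [14] and applied to hashing in [3]. Our second lower bound uses presampling [15, 16].

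## 3 Approach

The database $\mathcal D$ consists of $N$ unit vectors in $\mathbb R^d$, and a query is a unit normal $w$. Fix constants $0<a<b<1$. In the $(a,b)$ version of the *nearest neighbor to a query hyperplane* (NNQH) problem, some $x\in\mathcal D$ has $|x^Tw|\le a$, and we must return a point with $|x^Tw|<b$.

The query is available through two kinds of **access**:

- A *probe* of coordinate $i$ returns $w_i$.
- A *sample* returns $(i,w_i)$ with probability $w_i^2$, independently of everything else.

Write $\mu_i=\sum_{x\in\mathcal D}x_i^2$, so that $\sum_i\mu_i=N$. An access to the database reads an entry $x_i$, reads $\mu_i$, or draws a *column sample*, which for a given $i$ returns $x$ with probability $x_i^2/\mu_i$. An inverted file with alias tables supports these operations in constant time and linear space. Anything stored in addition is called the *index*.

We use the real RAM and charge one unit of time per access. The query is fixed independently of the index's random choices. The constants $c,C>0$ may depend on $a$ and $b$.

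After some background, we describe a data-independent method in Sec. 3.2 and a data-dependent one in Sec. 3.3. Sec. 3.4 applies the latter to search, and Sec. 4 proves the matching lower bounds.

### 3.1 Background: Locality-Sensitive Hashing with Few Accesses

**Definition 3.1.** *A $t$-access hash family is a distribution over pairs $(h,g)$, where $h$ is any function of a database point and $g$ is an algorithm making at most $t$ accesses to the query. It is $(a,b,p_1,p_2)$-sensitive if, for all unit $x$ and $w$,*

- *$|x^Tw|\le a$ implies $\Pr[h(x)=g(w)]\ge p_1$,*
- *$|x^Tw|\ge b$ implies $\Pr[h(x)=g(w)]\le p_2$.*

The standard construction [17] uses about $N^\rho$ hash tables, where $\rho=\ln p_1/\ln p_2$.

It is instructive to see why sampling the query of EH-Hash does not suffice. That hash takes the sign of a Gaussian projection of $V(x)=\mathrm{vec}(xx^T)$. If $x$ has entries $\pm d^{-1/2}$, then the cosine between $V(x)$ and any vector with $t$ nonzero entries is at most $\sqrt t/d$ in absolute value. The collision probability is therefore within $\sqrt t/(2d)$ of $1/2$, whether $x$ is parallel or perpendicular to $w$. The sampling error scales with the norm of the projection vector, which is about $d$, while the quantity whose sign is needed has order 1.

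### 3.2 Hyperplane Hashing based on Shared Thresholds (S-Hash)

Our first method lets the two sides agree on which coordinates matter. The query finds its small relevant coordinates by probing and its large ones by sampling. For $t\le\sqrt d$, set

$$\Delta=\frac{b^2-a^2}{20},\quad M=\Delta^{-2},\quad \eta=\frac{\Delta^2}{4},\quad \zeta=\frac{\eta^2\Delta}{6},\quad \theta=\frac{\zeta t}{6\sqrt d}.$$

Draw independent uniform thresholds $U_i\in[0,1]$ and signs $\sigma_i$. For a database point $x$, let

$$z_i=\eta\,x_iU_i^{-1/2}\,\mathbf 1[U_i\le Mx_i^2],$$

and let $h_0(x)$ be a random sign with mean $\sin(\sum_i\sigma_iz_i)$.

For a query $w$, call $i$ *eligible* if $U_i\le w_i^2$. The following two steps retain each eligible coordinate independently with probability $\theta$.

1. Probe each $i$ with $U_i\le d^{-1/2}$ with probability $\theta$. Retain it if it is eligible and $w_i^2\le d^{-1/2}$.
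2. Draw a Poisson number of samples with mean $2\theta\sqrt d$. A coordinate with $w_i^2>d^{-1/2}$ appears with probability $\pi_i=1-\exp(-2\theta\sqrt d\,w_i^2)\ge\theta$. If it appears and is eligible, retain it with probability $\theta/\pi_i$.

If these steps would take more than $t/2$ accesses, or do not retain exactly one coordinate, set $g_0(w)=\bot$. Otherwise let $i$ be the retained coordinate, and let $g_0(w)$ be a random sign with mean $\sigma_i\sqrt{U_i}/w_i$. The coins that produce the two random signs are independent.

As in the H-Hash of [1], we combine two independent copies and negate the query in one of them. The **S-Hash** family is

$$h(x)=[h_0(x),h_0'(x)],\qquad g(w)=[g_0(w),g_0'(-w)].$$

**Claim 3.2.** *For $4/\zeta\le t\le\sqrt d$, S-Hash is a $t$-access $(a,b,p_1,p_2)$-sensitive family with $p_2=\Theta(t^2/d)$ and*
$$\rho\le 1-\frac{c}{\ln(2d/t^2)}.$$

*Proof.* Let $Q=\Pr[g_0(w)\ne\bot]$ and $\Gamma=\mathbb E[h_0(x)g_0(w)]$, reading $\bot$ as 0. Negating $w$ preserves $Q$ and negates $\Gamma$. Hence the collision probability is $(Q^2-\Gamma^2)/4$.

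Coordinate $i$ is retained with probability $\theta w_i^2$. Given this event, another coordinate is retained with probability at most $\theta$, and the expected number of accesses is at most $3\theta\sqrt d+2$. By Markov's inequality, the conditional probability of $\bot$ is at most $\theta+\zeta+4/t\le3\zeta$. Thus $(1-3\zeta)\theta\le Q\le\theta$.

Averaging over the signs gives $\mathbb E_\sigma[\sigma_i\sin\sum_j\sigma_jz_j]=\sin z_i\prod_{j\ne i}\cos z_j$. So $\Gamma/\theta$ is within $3\zeta$ of

$$\sum_{i:\,w_i\neq0}\Big(\prod_{j\ne i}\mathbb E\cos z_j\Big)\int_0^{\min(w_i^2,\,Mx_i^2)}\frac{\sqrt u}{w_i}\,\sin\frac{\eta x_i}{\sqrt u}\,du. \tag{1}$$

We simplify (1) in three steps.

- Since $1-\mathbb E\cos z_j\le\mathbb E|z_j|\le2\eta\sqrt M x_j^2$, each product is within $2\eta\sqrt M$ of 1. The $i$-th integral is at most $\eta|x_iw_i|$ in absolute value, so dropping the products costs at most $2\eta^2\sqrt M$.
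- Since $|\sin y-y|\le y^2$, replacing the sine by its argument costs at most $\sum_i2\eta^2x_i^2=2\eta^2$.
- What remains is $\eta\sum_i(x_i/w_i)\min(w_i^2,Mx_i^2)$. Its terms differ from $\eta x_iw_i$ only when $|x_i|<|w_i|/\sqrt M$, and the total difference is at most $\eta/\sqrt M$.

Therefore $|\Gamma/(\theta\eta)-x^Tw|\le 3\zeta/\eta+4\eta\sqrt M+M^{-1/2}\le3\Delta$. It follows that

$$\Pr[h(x)=g(w)]=\frac{\theta^2}{4}\Big(1-\eta^2\big((x^Tw)^2+e\big)\Big)\quad\text{for some } |e|\le8\Delta.$$

We may take $p_1=\frac{\theta^2}4(1-\eta^2(a^2+8\Delta))$ and $p_2=\frac{\theta^2}4(1-\eta^2(b^2-8\Delta))$. Then $\ln(p_1/p_2)\ge4\eta^2\Delta$, while $\ln(1/p_2)=O(\ln(2d/t^2))$. $\square$

### 3.3 Query Embedding based on Wedge Sampling (W-Sketch)

Our second method embeds the query in low dimension and leaves the search to an existing structure. To lose nothing in that structure's exponent, we need a sparse map that preserves norms as well as inner products.

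Fix $\epsilon\in(0,1/10]$, and let $L=15\epsilon^{-4}\ln N$ and $R=Le^{1/\epsilon}$. For each coordinate $i$, draw an independent rate-one Poisson process on $(0,\infty)$. Its points $(i,u)$ are called *marks*. For $z\in\mathbb R^d$, define a vector indexed by marks:

$$S(z)_{(i,u)}=z_i\sqrt{\epsilon/u}\;\mathbf 1[Lz_i^2\le u\le Rz_i^2]. \tag{2}$$

Restricting $z$ to a set of coordinates restricts $S(z)$ to the marks on those coordinates.

**Lemma 3.3.** *Fix $y,z$ of norm at most 1. With probability $1-O(N^{-5})$, the vector $S(z)$ has at most $2R$ nonzero entries, and*
$$\big|\|S(z)\|^2-\|z\|^2\big|\le\epsilon^2,\qquad |S(y)^TS(z)-y^Tz|\le3\epsilon.$$

*Proof.* The number of nonzero entries is Poisson with mean at most $R$, which gives the first assertion. Integrating over the intersection of the two windows in (2),

$$\mathbb E\,S(y)^TS(z)=\sum_{i:\,y_iz_i\ne0}y_iz_i\big(1-\epsilon|\ln(y_i^2/z_i^2)|\big)_+.$$

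There is no bias when $y=z$. In general, the inequality $\sqrt{pq}\,|\ln(p/q)|\le|p-q|$ bounds the bias by $\epsilon\sum_i|y_i^2-z_i^2|\le2\epsilon$.

Each mark contributes at most $1/L$ in absolute value, and the absolute contributions have expected sum at most 1. So the variance is at most $1/L$. By Bernstein's inequality for Poisson sums, a deviation above $\epsilon^2$ has probability at most $2e^{-L\epsilon^4/3}=2N^{-5}$. $\square$

When $d$ is huge, the query cannot afford to locate all of its marks. We will compute one part of $S(w)$ exactly and fit a substitute for the other part, which matters to only a few database points.

**The index.** Let $n=\min(N,d)$. Set $\tau_i=\mu_i/\sqrt N$ if $N\le d$, and $\tau_i=d^{-1/2}$ otherwise. In both cases $\sum_i\tau_i=\sqrt n$. We store:

- the marks with $u\le R\mu_i$, in sorted order;
- the vectors $S(x)$ for $x\in\mathcal D$, which are supported on these marks;
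- a *probe list* of the stored marks with $u\le R\tau_i$;
- an independent Gaussian Johnson–Lindenstrauss matrix $G$, with $O(\epsilon^{-2}\log N)$ rows and one column per stored mark;
- the unit vectors $\tilde x=(GS(x)/\|GS(x)\|,\,0)$.

**The query.** Call a coordinate, and its marks, *light* if $w_i^2\le\tau_i$ and *heavy* otherwise. One probe decides which. Let $v^*$ be the restriction of $S(w)$ to the stored marks.

1. Probe the coordinates on the probe list. This determines $v^*_{\rm light}$, since its marks satisfy $u\le Rw_i^2\le R\tau_i$.
2. If $d<N$, draw $\lceil5\sqrt d\ln N\rceil$ samples. Let $v$ consist of $v^*_{\rm light}$ and the entries of $v^*$ on the heavy coordinates found, and go to step 5.
3. Draw $\lceil5\epsilon^{-2}\sqrt N\ln N\rceil$ *wedges*: sample $i$ from $w$ and, if $\mu_i>0$, sample a point from column $i$. Let $\mathcal E$ be the set of points found. For each $x\in\mathcal E$, compute an estimate $y_x$ of $x^Tw$ with error at most $\epsilon$.
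4. Let $\mathcal K=\{v: v_{\rm light}=v^*_{\rm light},\ \|v\|^2\le1+\epsilon^2\}$, and start from $v=v^*_{\rm light}$. While some $x\in\mathcal E$ has $|y_x-S(x)^Tv|>6\epsilon$, replace $v$ by the projection onto $\mathcal K$ of
$$v+\epsilon\,\mathrm{sign}\big(y_x-S(x)^Tv\big)S(x).$$
5. Compute $Gv/\max(1,\|Gv\|)$, and append one coordinate to obtain a unit vector $\tilde w$.

Step 4 is a projected perceptron. Projection onto $\mathcal K$ resets the light part and, if necessary, scales down the heavy part.

**Claim 3.4.** *For every fixed $\epsilon>0$ and every database, the index occupies $O(N\log^2N)$ words and a query takes time $O(\sqrt{\min(N,d)}\,\log^3N)$. The unit vectors $\tilde x,\tilde w\in\mathbb R^{O(\log N)}$ satisfy*
$$|\tilde x^T\tilde w-x^Tw|=O(\epsilon)\quad\text{for all }x\in\mathcal D.$$
*For each unit $w$, these statements hold with probability $1-O(1/N)$. The constant in $O(\epsilon)$ is absolute, and those in the resource bounds are $e^{O(1/\epsilon)}$.*

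*Proof.* The division into light and heavy coordinates does not depend on the marks. We may therefore assume the conclusions of Lemma 3.3 for $w$, for every $x$ and $x_{\rm heavy}$, and for every pair $(x,w)$. By Poisson tail bounds, we may also assume that there are at most $2RN$ stored marks and at most $2R\sqrt n$ listed marks. In particular,

$$v^*\in\mathcal K,\qquad |S(x)^Tv^*-x^Tw|\le3\epsilon\quad\text{for all }x\in\mathcal D. \tag{3}$$

If $d<N$, there are at most $\sqrt d$ heavy coordinates, and step 2 misses each with probability at most $N^{-5}$. So $v=v^*$ with the required probability.

Now let $N\le d$. A heavy coordinate has $w_i^2>\mu_i/\sqrt N$, so a wedge returns $x$ with probability

$$\sum_{i:\,\mu_i>0}w_i^2\,\frac{x_i^2}{\mu_i}\ \ge\ \frac{\|x_{\rm heavy}\|^2}{\sqrt N}. \tag{4}$$

Except with probability $N^{-4}$, the set $\mathcal E$ therefore contains every point with $\|x_{\rm heavy}\|>\epsilon$.

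For $i$ sampled from $w$, the ratio $x_i/w_i$ has mean $x^Tw$ and second moment at most 1. A median of means of $O(\epsilon^{-2}\log N)$ such ratios gives $y_x$ with failure probability $N^{-5}$. By (3), we then have $|y_x-S(x)^Tv^*|\le4\epsilon$.

Consider an update in step 4, with sign $s$. Then $s\,S(x)^T(v^*-v)>2\epsilon$, so adding $\epsilon sS(x)$ decreases $\|v-v^*\|^2$ by at least

$$4\epsilon^2-\epsilon^2\|S(x)\|^2\ge2\epsilon^2.$$

Projection onto the convex set $\mathcal K$, which contains $v^*$, does not increase this distance. Initially $\|v-v^*\|^2\le2$. Hence there are at most $\epsilon^{-2}$ updates, and $\|v-v^*\|\le\sqrt2$ throughout.

At termination, every $x\in\mathcal E$ satisfies $|S(x)^Tv-x^Tw|\le7\epsilon$. If $x\notin\mathcal E$, then $\|S(x)_{\rm heavy}\|^2\le\|x_{\rm heavy}\|^2+\epsilon^2\le2\epsilon^2$. Since $v-v^*$ is supported on heavy marks,

$$|S(x)^T(v-v^*)|\le\sqrt2\,\epsilon\cdot\sqrt2=2\epsilon.$$

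Together with (3), this shows that the error is at most $7\epsilon$ for all $N$ points.

In both cases, $v$ and the vectors $S(x)$ are independent of $G$. By the Johnson–Lindenstrauss lemma [18], with probability $1-1/N$ the matrix $G$ preserves their inner products and squared norms within $\epsilon$. The normalizing factors are then $1+O(\epsilon)$, which proves the accuracy bound.

Finally, $R=e^{O(1/\epsilon)}\log N$. The space is dominated by $G$. The time is bounded by $O(\epsilon^{-4}R\sqrt n\log N)$ arithmetic operations, accesses and dictionary look-ups, each costing $O(\log N)$. $\square$

### 3.4 Application to Dimension-Free Search

By Claim 3.4, the $(a,b)$-NNQH problem in any dimension reduces to the $(a+O(\epsilon),b-O(\epsilon))$ problem in dimension $O(\log N)$. The annulus search structure of [3] solves $(a,b)$-NNQH in that dimension with constant success probability, query time $N^{\rho(a,b)+o(1)}$ and space $N^{1+\rho(a,b)+o(1)}$, where

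$$\rho(a,b)=\frac{1+a^2}{1-a^2}\cdot\frac{1-b^2}{1+b^2}<1.$$

This exponent is continuous in $a$ and $b$, so we obtain the following.

**Corollary 3.5.** *For every $\delta>0$ and every $d$, the $(a,b)$-NNQH problem can be solved with constant success probability, an index of $O(N^{1+\rho(a,b)+\delta})$ words, and query time*
$$O\big(\sqrt{\min(N,d)}\,\log^3N+N^{\rho(a,b)+\delta}\big).$$

Whenever $b^2\le1/3$, the second term dominates, so leaving most of the query unread costs only $\delta$ in the exponent. The reduction uses the search structure as a black box. It therefore applies to any better structure, and to any other search problem defined by inner products with constant additive slack.

In margin-based active learning, $w$ is the current classifier. A binary tree of partial sums of $w_i^2$ supports samples and coordinate updates in time $O(\log d)$. Successive classifiers depend on earlier answers, so our guarantee applies when each round uses an independent copy of the index.

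## 4 Results on Optimality

We now prove that both methods are essentially best possible. Both hard instances use block vectors. For a string $z\in[m]^k$, let $\phi(z)\in\mathbb R^{km}$ have the entry $k^{-1/2}$ at position $z_j$ of each block $j$, and zeros elsewhere. Then $\phi(z)^T\phi(z')$ is the fraction of blocks on which the strings agree. A sample reveals the symbol in a uniformly random block. A probe tests whether a chosen block holds a chosen symbol.

**Data-independent hashing.** Take $k=m=\lfloor\sqrt d\rfloor$, and identify strings with their vectors. Under $\mathbb P_0$, the strings $x$ and $w$ are independent and uniform. Under $\mathbb P_1$, the string $w$ is uniform, and each $x_j$ independently copies $w_j$ with probability $(1+b)/2$ and is otherwise a fresh uniform symbol. Put $\gamma=(1-b)/4$.

The next lemma says that a test with few accesses cannot make correlated pairs pass much less often than independent ones.

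**Lemma 4.1.** *Let $\lambda\ge2$ and $Z=(2/\gamma)^{2\lambda+1}$, and suppose $Zt\le m$. Let $A\subseteq[m]^m$ have density $\alpha$. Let a deterministic algorithm with $t$ adaptive accesses accept a uniform $w$ with probability $\beta$. Then*
$$\mathbb P_1[x\in A\text{ and the algorithm accepts}]\ \ge\ e^{-1/\lambda}\,\alpha^{1+2/\lambda}\,\beta^{1+1/\lambda}.$$

*Proof.* For the analysis, we reveal information about $x$ as the algorithm runs. When a sample or successful probe reveals $w_j$, we reveal $x_j$. When a probe shows that $w_j\ne i$, we reveal whether $x_j=i$. The *state* is everything revealed so far, and a block is *open* if $x_j$ has not been revealed.

Given the state, the blocks are independent. In an open block, both symbols lie in the set $\Sigma_j$ of symbols not yet excluded, and $|\Sigma_j|\ge m-t\ge m/2$. There $w_j$ is uniform on $\Sigma_j$. With some probability $\gamma_j$ the symbol $x_j$ is independently uniform on $\Sigma_j$, and otherwise it equals $w_j$. Bayes' rule gives

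$$\gamma_j\ge\frac{1-b}{2}\cdot\frac{|\Sigma_j|}{m}\ge\gamma.$$

In every state, $x$ is uniform on a product set, and $w$ is uniform on the strings consistent with the algorithm's answers.

Let $\alpha$ and $\beta$ now denote the conditional probabilities of $x\in A$ and of acceptance. We show by induction that, with $r$ accesses remaining, their joint conditional probability is at least

$$e^{-r/(\lambda t)}\,\alpha^{1+(1+r/t)/\lambda}\,\beta^{1+1/\lambda}. \tag{5}$$

The case $r=t$ is the lemma. For $r=0$, acceptance is determined, so the joint probability is $\alpha\beta$ and (5) holds.

For the inductive step, assume $\alpha\beta>0$. Let $p\in[1+1/\lambda,2]$ be the exponent of $\alpha$ for $r-1$, and let $F$ and $H$ be the factors by which the next access changes $\alpha$ and $\beta$. The factor $H$ depends only on the answer $o$ received by the algorithm, and $\mathbb EH=1$. Put $K(o)=\mathbb E[F^p\mid o]$. Hölder's inequality gives

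$$\mathbb E[F^pH^{1+1/\lambda}]=\mathbb E[KH^{1+1/\lambda}]\ge(\mathbb EK^{-\lambda})^{-1/\lambda}.$$

So (5) follows from the inductive hypothesis if $\mathbb EK^{-\lambda}\le(e/\alpha)^{1/t}$. Since $Z/m\le1/t$, it suffices to prove

$$\mathbb EK^{-\lambda}\le1+\frac Zm\ln\frac e\alpha. \tag{6}$$

*Samples.* If the sampled block $j$ is not open, then $K=1$. Otherwise $F=F_j(x_j)$, where $F_j$ is the density of $x_j$ given $x\in A$, relative to the uniform law on $\Sigma_j$. By Jensen's inequality, $K^{-\lambda}\le\psi(F_j(w_j))$, where

$$\psi(y)=(\gamma_j+(1-\gamma_j)y)^{-p\lambda}.$$

For $y>0$ we have $y\psi''(y)\le p\lambda(p\lambda+1)\gamma^{-p\lambda-1}\le Z$. Integrating twice from 1 gives

$$\psi(y)\le1+\psi'(1)(y-1)+Z(y\ln y-y+1).$$

Since $F_j$ has mean 1, averaging over $w_j$ and $j$ yields

$$\mathbb EK^{-\lambda}\le1+\frac Zm\sum_{j\text{ open}}\mathbb E[F_j\ln F_j].$$

The sum is at most $\ln(1/\alpha)$, by superadditivity of relative entropy with respect to a product measure. This proves (6).

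*Probes.* Again $K=1$ unless the probe tests a symbol $i\in\Sigma_j$ in an open block. In that case let $\ell=|\Sigma_j|$ and $B=(2/\gamma)^\lambda$. The probe succeeds with probability $1/\ell$, and then $K\ge\gamma_j\mathbb E F_j^p\ge\gamma$.

Suppose it fails, and let $\nu$ be the probability of $x_j=i$ given $x\in A$ and the state before the probe. With conditional probability $\gamma_j/\ell$, we have $x_j=i$ and $F=\nu\ell$. Otherwise $F=(1-\nu)/(1-1/\ell)$. Hence

$$K\ge\gamma\nu(\nu\ell)^{p-1}+(1-\nu)^p\ge\gamma\nu(\nu\ell)^{p-1}+1-2\nu.$$

If $\nu\ell\ge B$, then $K\ge1$. If not, then $K\ge1-2B/\ell$. Because $(8\lambda+2)B\le Z\le m$ and $\ell\ge m/2$, we obtain

$$\mathbb EK^{-\lambda}\le\frac{\gamma^{-\lambda}}\ell+\Big(1-\frac{2B}\ell\Big)^{-\lambda}\le1+\frac{(4\lambda+1)B}{\ell}\le1+\frac Zm.$$

This proves (6) for probes. $\square$

**Claim 4.2.** *There are $c_0,C>0$, depending only on $a$ and $b$, with the following property. If $1\le t\le\sqrt d$, then every $t$-access $(a,b,p_1,p_2)$-sensitive family with $e^{-c_0\sqrt d}\le p_2\le1/2$ has*
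$$\rho\ge1-\frac{C}{\ln(2d/t^2)}.$$

*Proof.* By enlarging $C$, we may assume that $d/t^2$ is large. Choose $\lambda$ so that $Zt=m$. Then $\lambda\ge2$ and $\lambda=\Theta(\ln(2d/t^2))$.

Fix $(h,g)$, including all coins other than those of the samples. For a hash value $v$, let $\alpha_v$ and $\beta_v$ be the probabilities of $h(x)=v$ and $g(w)=v$ on uniform inputs. Put $y_v=\alpha_v\beta_v$. By Cauchy–Schwarz, $\sum_v\sqrt{y_v}\le1$.

Let $q_0$ and $q_1$ be the collision probabilities under $\mathbb P_0$ and $\mathbb P_1$, averaged over the family, so that $q_0=\mathbb E\sum_vy_v$. Then

$$q_1\ \ge\ e^{-1/\lambda}\,\mathbb E\sum_vy_v\big(y_v^{-1/2}\big)^{-4/\lambda}\ \ge\ e^{-1/\lambda}q_0^{1+4/\lambda}.$$

The first inequality is Lemma 4.1. The second is Jensen's inequality with weights $y_v/q_0$, under which $y_v^{-1/2}$ has mean at most $1/q_0$.

For a suitable $c_0$, Hoeffding's inequality bounds both $\mathbb P_0[x^Tw>a]$ and $\mathbb P_1[x^Tw<b]$ by $e^{-2c_0\sqrt d}$. Thus

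$$q_0\ge p_1(1-e^{-2c_0\sqrt d}),\qquad q_1\le p_2(1+e^{-c_0\sqrt d}).$$

Since $\lambda=O(\log d)$ and $d$ is large, it follows that $p_2\ge e^{-2/\lambda}p_1^{1+4/\lambda}$. Taking logarithms and using $p_2\le1/2$ gives $\rho\ge1-7/\lambda$. $\square$

Claims 3.2 and 4.2 match up to a constant factor in $1-\rho$. The lower limit on $p_2$ is of the usual kind [19]. Hash tables need only $p_2\approx1/N$, which is covered once $d\ge C\log^2N$.

In particular, let $d\ge N^{2+\delta}$ for a fixed $\delta>0$. Any family covered by Claim 4.2 with $t\le N$ then has $N^\rho=\Omega(N)$. In this range data-independent hash tables cannot give sub-linear time, while Corollary 3.5 does.

**Arbitrary compact indexes.** We now allow the index to be any $s$-bit function of the database. The algorithm may read the index, compute, and use public randomness for free. It pays only for accesses to the query and the database. We use the following presampling lemma.

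**Lemma 4.3** ([16], refining [15]). *Let $X=(X_1,\dots,X_k)$ have independent coordinates, uniform on a finite set, and let $f(X)$ be an $s$-bit string. Let $P>q$ be integers and $\xi>0$. For each string $z$ there is a mixture $Y_z$ of distributions, each of which fixes at most $P$ coordinates and leaves the others independent and uniform, such that the following holds. An algorithm that is given $f(X)$ and reads at most $q$ coordinates distinguishes $X$ from $Y_{f(X)}$ with advantage at most $(s+\log_2(1/\xi))q/P+\xi$.*

**Claim 4.4.** *Let $b<1/2$, let $N$ be a sufficiently large square, and let $d>(s+5)N^{3/2}$. Any algorithm with an $s$-bit index that solves $(a,b)$-NNQH with probability at least $1/2$ makes more than $\sqrt N/20$ accesses in the worst case. This holds even when a database point is promised to lie on the hyperplane.*

*Proof.* Put $m=\sqrt N$, $k=(s+5)N$ and $q=\lfloor m/20\rfloor$, and suppose the algorithm makes at most $q$ accesses. For each block $j\in[k]$, independently choose a uniform map $X_j:[N]\to[m]$ that takes every value exactly $m$ times. Let $z_r=(X_1(r),\dots,X_k(r))$. With $J$ uniform in $[N]$, define

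$$x_r=\frac{(1,\phi(z_r))}{\sqrt2},\qquad w=\frac{(1,-\phi(z_J))}{\sqrt2},$$

padded with zeros to dimension $d$. Then $x_J^Tw=0$.

Two different strings agree in each block independently with probability $1/(m+1)$. By Hoeffding's inequality, with probability $1-o(1)$ every $r\ne J$ has $x_r^Tw\ge b$. On that event the algorithm must identify $J$.

Fix the public randomness. The values $\mu_i$ and the first coordinate carry no information, and each other access can be simulated by reading one map $X_j$. Apply Lemma 4.3 with $P=(s+5)m$ and $\xi=1/32$. At a cost of $1/20+1/32$ in success probability, we may assume that the index is constant, at most $P$ maps are fixed, and the remaining maps are independent and uniform.

Draw in advance the $q$ blocks to be used by samples of $w$, and call them *special*. Except with probability $q(P+q)/k\le1/10$, they are distinct and none is fixed. Assume this holds.

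We compare the real execution with a null execution that does not involve $J$. Draw maps $X^0$ from the current distribution. For each special block $j$, choose a uniform row $I_j$ and set $i_j=X^0_j(I_j)$. The null execution answers database accesses from $X^0$. It answers query accesses in a special block $j$ using the symbol $i_j$, and answers query probes in all other blocks with zero.

To obtain the real database $X$, exchange rows $J$ and $I_j$ in each special block. An exchange preserves the uniform distribution, so $X$ has the correct law and is independent of $J$ and the special blocks. Also $X_j(J)=i_j$ in each special block. Couple column samples through the same exchanges. The two executions then agree until one of the following happens in the null execution:

1. A query probe tests symbol $i$ in a non-special block $j$, and $X^0_j(J)=i$.
2. A database access in a special block $j$ reads or returns row $J$ or row $I_j$.

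Condition on $X^0$, the special blocks, the symbols $i_j$, and the whole null execution. Then $J$ is uniform on $N$ rows, and each $I_j$ is uniform on the $m$ rows having symbol $i_j$. Each access therefore causes a disagreement with probability at most $2/m$. The null execution outputs $J$ with probability at most $1/N$.

The total success probability is at most

$$\frac1{20}+\frac1{32}+\frac1{10}+\frac{2q}{m}+\frac1N+o(1)<\frac12.\qquad\square$$

W-Sketch fits this model with an index of $N\,\mathrm{polylog}(Nd)$ bits. Treat the marks and $G$ as public randomness. Store only the names of the marks on the probe list and in each $S(x)$, together with rounded copies of the $\tilde x$, and read $x_i$ and $\mu_i$ from the database when needed. Searching among the $\tilde x$ takes no accesses. For $d\ge N^3$ and $b<1/2$, the access complexity of NNQH with an index of this size is therefore $\tilde\Theta(\sqrt N)$.

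**Conclusions.** A hyperplane query can be answered from sampled and probed coordinates in sub-linear time, but not from a constant number of them. Data-independent hashing needs about $\sqrt d$ accesses. A compact data-dependent index needs about $\sqrt N$ when $d$ is large, and that many always suffice. Our results are asymptotic, and we have not evaluated the methods experimentally. It remains open whether the factor $e^{O(1/\epsilon)}$ in Claim 3.4 can be made polynomial, and how far the query time can fall when the index is larger than the database.

## References

[1] P. Jain, S. Vijayanarasimhan, and K. Grauman. Hashing Hyperplane Queries to Near Points with Applications to Large-Scale Active Learning. In *NIPS*, 2010.

[2] W. Liu, J. Wang, Y. Mu, S. Kumar, and S.-F. Chang. Compact Hyperplane Hashing with Bilinear Functions. In *ICML*, 2012.

[3] M. Aumüller, T. Christiani, R. Pagh, and F. Silvestri. Distance-Sensitive Hashing. In *PODS*, 2018. arXiv:1703.07867.

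[4] K. Clarkson, E. Hazan, and D. Woodruff. Sublinear Optimization for Machine Learning. *JACM*, 59(5), 2012.

[5] E. Tang. A Quantum-Inspired Classical Algorithm for Recommendation Systems. In *STOC*, 2019.

[6] M. Herold, D. Nanongkai, J. Spoerhase, N. Varma, and Z. Wu. Sublinear Data Structures for Nearest Neighbor in Ultra High Dimensions. In *SoCG*, 2025.

[7] N. White and T. Zhang. Approximate Nearest Neighbor in Ultra-High Dimensional $\ell_\infty$. arXiv:2609.09427, 2026.

[8] A. Aamand, A. Andoni, J. Chen, P. Indyk, S. Narayanan, and S. Silwal. Data Structures for Density Estimation. In *ICML*, 2023.

[9] A. Aamand, A. Andoni, J. Chen, P. Indyk, S. Narayanan, S. Silwal, and H. Xu. Statistical-Computational Trade-offs for Density Estimation. In *NeurIPS*, 2024.

[10] M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang. Sampling Methods for Inner Product Sketching. *PVLDB*, 17, 2024.

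[11] A. Andoni, R. Krauthgamer, and K. Onak. Streaming Algorithms via Precision Sampling. In *FOCS*, 2011.

[12] W. van Dam and P. Hayden. Universal Entanglement Transformations without Communication. *Physical Review A*, 67, 2003.

[13] E. Cohen and D. Lewis. Approximating Matrix Multiplication for Pattern Recognition Tasks. *Journal of Algorithms*, 30(2), 1999.

[14] E. Mossel, K. Oleszkiewicz, and A. Sen. On Reverse Hypercontractivity. *Geometric and Functional Analysis*, 23, 2013.

[15] D. Unruh. Random Oracles and Auxiliary Input. In *CRYPTO*, 2007.

[16] S. Coretti, Y. Dodis, S. Guo, and J. Steinberger. Random Oracles and Non-Uniformity. In *EUROCRYPT*, 2018.

[17] A. Gionis, P. Indyk, and R. Motwani. Similarity Search in High Dimensions via Hashing. In *VLDB*, 1999.

[18] W. Johnson and J. Lindenstrauss. Extensions of Lipschitz Mappings into a Hilbert Space. *Contemporary Mathematics*, 26, 1984.

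[19] R. O'Donnell, Y. Wu, and Y. Zhou. Optimal Lower Bounds for Locality-Sensitive Hashing (Except When $q$ Is Tiny). *ACM Transactions on Computation Theory*, 6(1), 2014.
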